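# A SHORT PROOF OF THE SAMPLING BOUND FOR NONCONVEX SPARSE PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Xia and Zhou: for $0<p\le 1$, the $\ell_p$ minimization model determines every $k$-sparse signal in $\mathbb C^n$, up to phase, once the number of complex Gaussian intensity measurements satisfies $m\gtrsim k+pk\log(n/k)$. We show that a failure of recovery produces two orthogonal vectors in an $\ell_p$ ball with the same measurements. All such pairs are then excluded by a volume estimate and one union bound over lattice points. No restricted isometry property is needed. The implied constant is absolute, and the failure probability is at most $e^{-m/p}$.

**Keywords.** Nonconvex optimization; Sampling complexity; Small-ball probability; Sparse phase retrieval.

## 1. Introduction

In sparse phase retrieval, a signal $x\in\mathbb C^n$ with at most $k$ nonzero entries is observed through the intensities
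$$y=|Ax|^2,$$
where $A\in\mathbb C^{m\times n}$ is given. These data do not change when $x$ is multiplied by a unimodular scalar, so the object to be found is the set
$$\widetilde x:=\{cx \mid c\in\mathbb C,\ |c|=1\}.$$
For $0<p\le 1$, we consider the model
$$(\ell_p\text{ minimization})\qquad \min_{z\in\mathbb C^n}\|z\|_p^p\qquad\text{s.t. } |Az|^2=|Ax|^2. \tag{1.1}$$

For $p=1$ and Gaussian $A$, recovery from $O(k\log(en/k))$ measurements is due to Voroninski and Xu in the real case [1] and to Xia and Xu in the complex case [2]. For linear measurements, Chartrand and Staneva showed that a smaller $p$ reduces the logarithmic term [3]. Xia and Zhou obtained the phaseless counterpart [4, Theorem 3.4]: model (1.1) succeeds with probability greater than $1-1/\binom nk$ when
$$m\gtrsim k+pk\log(n/k). \tag{1.2}$$
Later, Xia and Xu treated noise and approximately sparse signals through a bi-Lipschitz condition [5]. That analysis takes $m\gtrsim k\log(en/k)$ for every $p$, so it does not give (1.2).

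The argument in [4] is the only earlier proof of (1.2) known to us. It lifts the problem to matrices, splits the error into blocks, and establishes an $\ell_p$ restricted isometry property for sparse matrices of rank two. Its longest step estimates all even central moments of $|a^*Xa|^p$, for a Gaussian vector $a$, in order to track how concentration depends on $p$.

In this paper, we prove (1.2) without these steps. Exact recovery only requires certain vectors of measurements to be different, and it does no harm if their distance is as small as $me^{-4/p}$. For a fixed orthogonal pair, a density bound shows that so small a distance has probability at most $e^{-2m/p}$. Discretizing the relevant $\ell_p$ ball to this accuracy takes only $\exp(O(k/p+k\log(n/k)))$ points. Comparing the two exponents gives (1.2).

Several ingredients come from earlier work.

- The reduction to orthogonal pairs is known in phase retrieval [6, 7]. Up to sign and scale, our pair is the one in [6, Theorem 2.1]. We write it through the normalized sum and difference, as used by Eldar and Mendelson [8], and observe that it stays in an $\ell_p$ ball. The cone inequality behind this observation is standard [3, 4].
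- Combining a small-ball estimate, a crude upper bound and a net is the usual approach to the smallest singular value of a tall random matrix [9]. Nets built by lattice rounding appear in [10].
- Counting lattice points by an exponential sum is classical; see [11].
- The description of a polytope by sparse vectors is a form of the decomposition in [12], which was also used in [2].

Everything we need from these ideas is proved below.

## 2. Notations

Throughout, $1\le k\le n$ and $0<p\le1$. For a vector $w$, let $|w|$ be the vector of moduli of its entries, let $w_S$ be its restriction to an index set $S$, and let $\|w\|_p^p=\sum_l|w_l|^p$. Recall that $\|w+w'\|_p^p\le\|w\|_p^p+\|w'\|_p^p$.

For $w\in\mathbb C^n$, put $\widehat w=(\operatorname{Re}w,\operatorname{Im}w)\in\mathbb R^{2n}$, and call the entries of $\widehat w$ the *real coordinates* of $w$. Then
$$\|\widehat w\|_2=\|w\|_2\qquad\text{and}\qquad\|\widehat w\|_p^p\le2\|w\|_p^p.$$

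A *complex Gaussian matrix* has independent entries with the standard complex Gaussian distribution $N(0,\frac12)+\mathrm iN(0,\frac12)$. The symbol $\#$ denotes cardinality, logarithms are natural, and $\gtrsim$ hides a positive absolute constant.

## 3. Main Results

We first describe the pairs of vectors that the measurements have to distinguish.

**Definition 3.1.** Let $\mathscr P$ be the set of pairs $(f,g)\in\mathbb C^n\times\mathbb C^n$ such that
$$f^*g=0,\qquad \|f\|_2\ge1,\qquad \max\{\|f\|_p^p,\|g\|_p^p\}\le4k^{1-p/2}.$$
A matrix $A\in\mathbb C^{m\times n}$ *separates* $\mathscr P$ if $|Af|\ne|Ag|$ for all $(f,g)\in\mathscr P$.

This qualitative property is sufficient for exact recovery.

**Theorem 3.1.** *If $A$ separates $\mathscr P$, then for every $k$-sparse $x\in\mathbb C^n$ the solution set of (1.1) is $\widetilde x$.*

Next we turn to Gaussian measurements. The following two estimates are the only probabilistic input.

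**Theorem 3.2.** *Let $A\in\mathbb C^{m\times n}$ be a complex Gaussian matrix. For each fixed $w\in\mathbb C^n$,*
$$\mathbb P\Big(\|Aw\|_1>\frac{4m}{p}\|w\|_2\Big)\le e^{-2m/p}, \tag{3.1}$$
*and for each fixed $(f,g)\in\mathscr P$,*
$$\mathbb P\Big(\big\||Af|-|Ag|\big\|_1\le me^{-4/p}\Big)\le e^{-2m/p}. \tag{3.2}$$

Rounding to a lattice lets us pass from one pair to all pairs.

**Theorem 3.3.** *There is an absolute constant $C>1$ such that, if*
$$m\ge C\big(k+pk\log(n/k)\big), \tag{3.3}$$
*then a complex Gaussian matrix $A\in\mathbb C^{m\times n}$ separates $\mathscr P$ with probability at least $1-e^{-m/p}$.*

Theorems 3.1 and 3.3 together give the theorem of Xia and Zhou.

**Theorem 3.4.** *Let $A\in\mathbb C^{m\times n}$ be a complex Gaussian matrix, with $m$ satisfying (3.3). With probability at least*
$$1-e^{-m/p}>1-1\Big/\binom nk,$$
*the solution set of (1.1) equals $\widetilde x$ simultaneously for all $k$-sparse $x\in\mathbb C^n$. In particular, every solution $x^\#$ satisfies $x^\#(x^\#)^*=xx^*$.*

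**Remark 3.1.** The constant $C$ does not depend on $p$, $k$ or $n$, so $p$ may vary with the dimensions. For example, $m\ge 2Ck$ is enough whenever $p\log(n/k)\le1$. The proof allows $C=2^{31}$, a value we have not tried to reduce.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

*Proof.* Let $x$ be $k$-sparse with support $S$, and let $z$ satisfy $|Az|=|Ax|$ and $\|z\|_p\le\|x\|_p$. It suffices to show that $z\in\widetilde x$. Suppose otherwise. After multiplying $z$ by a unimodular scalar, we may assume that $x^*z$ is real. Since $z\ne\pm x$, we can define the unit vectors
$$u=\frac{z-x}{\|z-x\|_2},\qquad v=\frac{z+x}{\|z+x\|_2}.$$

For either choice of sign, $h=z\pm x$ satisfies
$$\|h_{S^c}\|_p^p=\|z_{S^c}\|_p^p\le\|x\|_p^p-\|z_S\|_p^p\le\|h_S\|_p^p.$$
Hölder's inequality then gives $\|h\|_p^p\le2\|h_S\|_p^p\le2k^{1-p/2}\|h\|_2^p$. Therefore
$$\|u\pm v\|_p^p\le\|u\|_p^p+\|v\|_p^p\le4k^{1-p/2}.$$

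Because $x^*z$ is real, $(z-x)^*(z+x)=\|z\|_2^2-\|x\|_2^2$. Thus $u^*v$ is real, and
$$(u+v)^*(u-v)=v^*u-u^*v=0.$$
Also $\|u+v\|_2+\|u-v\|_2\ge\|2u\|_2=2$, so one of the vectors $u\pm v$ has Euclidean norm at least one. In a suitable order, they form a pair in $\mathscr P$.

Finally, every row $a^*$ of $A$ satisfies
$$|a^*(u+v)|^2-|a^*(u-v)|^2=4\operatorname{Re}\big(\overline{a^*u}\,a^*v\big)=\frac{4\big(|a^*z|^2-|a^*x|^2\big)}{\|z-x\|_2\|z+x\|_2}=0.$$
This contradicts the assumption that $A$ separates $\mathscr P$. □

### 4.2. Proof of Theorem 3.2

*Proof.* Let $\gamma$ be a standard complex Gaussian variable, so that $|\gamma|^2$ is exponential with mean one. The entries of $Aw$ are independent copies of $\|w\|_2\gamma$, and
$$\mathbb Ee^{|\gamma|}\le\mathbb Ee^{(1+|\gamma|^2)/2}=2\sqrt e\le e^2.$$
The case $w=0$ is trivial. Otherwise, Markov's inequality applied to $\exp(\|Aw\|_1/\|w\|_2)$ bounds the probability in (3.1) by $e^{2m-4m/p}\le e^{-2m/p}$.

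The density of $|\gamma|$ on $[0,\infty)$ is $2re^{-r^2}\le1$. Since $\|f\|_2\ge1$, the random vector $|Af|$ has density at most one on $\mathbb R^m$. Since $f^*g=0$, it is independent of $Ag$. Conditionally on $Ag$, the probability in (3.2) is therefore at most the volume of an $\ell_1$ ball of radius $me^{-4/p}$ in $\mathbb R^m$. As $m!\ge(m/e)^m$, this volume is
$$\frac{(2me^{-4/p})^m}{m!}\le(2e)^me^{-4m/p}\le e^{-2m/p}.\qquad\square$$

### 4.3. Proof of Theorem 3.3

#### 4.3.1. Auxiliary Results

For an integer $s\ge8k$, set
$$\mathscr N=\{q\in\mathbb C^n\mid\widehat q\in\mathbb Z^{2n},\ \|\widehat q\|_p^p\le s\},\qquad
\mathscr W=\{w\in\mathbb C^n\mid\|\widehat w\|_\infty\le1,\ \|\widehat w\|_1\le s\}.$$
These sets will contain the rounded vectors and the rounding errors, respectively.

**Lemma 4.1.** *We have $\log\#\mathscr N\le s\big(3/p+\log(n/k)\big)$.*

*Proof.* Put $\lambda=2/p+\log(n/k)$. For an integer $j\ge1$, the inequalities $j^p\ge p\log j$ and $j^p\ge1$ give $e^{-\lambda j^p}\le(k/n)j^{-2}$. Since $\sum_{j\ge1}j^{-2}\le2$,
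$$\#\mathscr N\le\sum_{\xi\in\mathbb Z^{2n}}e^{\lambda(s-\|\xi\|_p^p)}
=e^{\lambda s}\Big(1+2\sum_{j\ge1}e^{-\lambda j^p}\Big)^{2n}
\le e^{\lambda s}\Big(1+\frac{4k}n\Big)^{2n}\le e^{\lambda s+8k}.$$
The claim follows from $8k\le s/p$. □

**Lemma 4.2.** *Every vertex of the polytope $\mathscr W$ belongs to $\mathscr N$ and has Euclidean norm at most $\sqrt s$.*

*Proof.* Let $w\in\mathscr W$. If two of its real coordinates are not integers, a small amount of absolute value can be moved from either one to the other without leaving $\mathscr W$. If exactly one is not an integer, then $\|\widehat w\|_1<s$, because $s$ is an integer, and that coordinate can be moved slightly in either direction. In both cases $w$ is the midpoint of a nontrivial segment in $\mathscr W$. Hence the real coordinates of a vertex lie in $\{0,\pm1\}$, and at most $s$ of them are nonzero. □

#### 4.3.2. Completion of the Proof

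*Proof of Theorem 3.3.* Take
$$b=2^{24},\qquad s=8bk,\qquad\delta=b^{-1/p}k^{-1/2},\qquad C=72b.$$

**(a) Rounding.** Let $h$ be either member of a pair in $\mathscr P$. Then
$$\|\widehat h/\delta\|_p^p\le8k^{1-p/2}\delta^{-p}=s.$$
Round each real coordinate of $h/\delta$ toward zero to an integer, and call the resulting vector $q(h)$. No real coordinate grows in absolute value, and a coordinate $t$ changes by at most $\min\{1,|t|\}\le|t|^p$. Hence
$$q(h)\in\mathscr N\qquad\text{and}\qquad h/\delta-q(h)\in\mathscr W. \tag{4.1}$$
For each value taken by $(q(f),q(g))$ on $\mathscr P$, choose one pair in $\mathscr P$ with that value. The chosen pairs form a set $\mathscr P_0\subset\mathscr P$ that does not depend on $A$, and $\#\mathscr P_0\le(\#\mathscr N)^2$.

**(b) The union bound.** Consider the event that
$$\|Aq\|_1\le\frac{4m}p\|q\|_2\qquad\text{for all }q\in\mathscr N, \tag{4.2}$$
and
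$$\big\||Af_0|-|Ag_0|\big\|_1>me^{-4/p}\qquad\text{for all }(f_0,g_0)\in\mathscr P_0. \tag{4.3}$$
By Lemma 4.1 and (3.3),
$$3\log\#\mathscr N\le\frac{72b}{p}\big(k+pk\log(n/k)\big)\le\frac mp.$$
Since $\#\mathscr N\ge2$, Theorem 3.2 shows that the event fails with probability at most
$$\big(\#\mathscr N+(\#\mathscr N)^2\big)e^{-2m/p}\le(\#\mathscr N)^3e^{-2m/p}\le e^{-m/p}.$$

**(c) Separation.** Assume (4.2) and (4.3). The convex function $w\mapsto\|Aw\|_1$ attains its maximum over $\mathscr W$ at a vertex. By Lemma 4.2 and (4.2),
$$\|Aw\|_1\le\frac{4m\sqrt s}{p}\qquad\text{for all }w\in\mathscr W.$$

Suppose that $|Af|=|Ag|$ for some $(f,g)\in\mathscr P$. Let $(f_0,g_0)\in\mathscr P_0$ be the pair with $q(f_0)=q(f)$ and $q(g_0)=q(g)$. By (4.1), each of $f-f_0$ and $g-g_0$ is $\delta$ times a difference of two elements of $\mathscr W$. The triangle inequality gives
$$\big\||Af_0|-|Ag_0|\big\|_1\le\|A(f-f_0)\|_1+\|A(g-g_0)\|_1\le m\cdot\frac{16}p\cdot\delta\sqrt s. \tag{4.4}$$
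Since $p\le1$ and $b/8=2^{21}>e^{14}$,
$$\frac{16}p\le e^3e^{1/p-1}\le e^{3/p}
\qquad\text{and}\qquad
\delta\sqrt s=(8b)^{1/2}b^{-1/p}\le(8/b)^{1/(2p)}\le e^{-7/p}.$$
Thus the right side of (4.4) is at most $me^{-4/p}$, contrary to (4.3). Hence $A$ separates $\mathscr P$. □

### 4.4. Proof of Theorem 3.4

*Proof.* By Theorem 3.3, the matrix $A$ separates $\mathscr P$ with probability at least $1-e^{-m/p}$. On this event, Theorem 3.1 applies to every $k$-sparse $x$. Finally, (3.3) gives $m/p>k\log(en/k)$, so
$$e^{-m/p}<\Big(\frac k{en}\Big)^k\le1\Big/\binom nk.\qquad\square$$

## REFERENCES

[1] V. Voroninski, Z. Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, Appl. Comput. Harmon. Anal. 40 (2016), 386-395.

[2] Y. Xia, Z. Xu, The recovery of complex sparse signals from few phaseless measurements, Appl. Comput. Harmon. Anal. 50 (2021), 1-15.

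[3] R. Chartrand, V. Staneva, Restricted isometry properties and nonconvex compressive sensing, Inverse Probl. 24 (2008), 035020.

[4] Y. Xia, L. Zhou, The sampling complexity on nonconvex sparse phase retrieval problem, J. Nonlinear Var. Anal. 7 (2023), 607-626.

[5] Y. Xia, Z. Xu, Instance optimality in phase retrieval, arXiv:2510.22578, 2025.

[6] W. Alharbi, S. Alshabhi, D. Freeman, D. Ghoreishi, Locality and stability for phase retrieval, arXiv:2210.03886, 2022.

[7] D. Freeman, T. Oikhberg, B. Pineau, M.A. Taylor, Stable phase retrieval in function spaces, arXiv:2210.05114, 2022.

[8] Y.C. Eldar, S. Mendelson, Phase retrieval: Stability and recovery guarantees, Appl. Comput. Harmon. Anal. 36 (2014), 473-494.

[9] A.E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, Adv. Math. 195 (2005), 491-523.

[10] G.V. Livshyts, The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding, arXiv:1811.07038, 2018.

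[11] J.E. Mazo, A.M. Odlyzko, Lattice points in high-dimensional spheres, Monatsh. Math. 110 (1990), 47-61.

[12] T.T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014), 122-132.
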